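# RECOVERING A MARKOV TAIL CHAIN FROM THE CLUSTER SIZES OF EXTREME VALUES

Claude

*Autonomous unpublished manuscript*

For many stationary Markov chains, a cluster of extreme values is described by a random walk, called the tail chain. We ask whether the step law of this walk can be recovered from the cluster sizes, which carry no record of time order. The one-level cluster size distribution is equivalent to the extremogram and does not suffice. For a class of step densities with exponential tails, including the logistic chain and the squared ARCH(1) process with Student innovations, we construct infinite-dimensional families sharing this distribution. In contrast, the two-level distributions, taken over all ratios of the levels, determine the step law up to time reversal without any regularity assumption. For unkilled walks with bounded continuous step densities in both time directions, a sequence of ratios tending to one is enough. Under mixing conditions, we deduce an estimator of the step law, based on block counts only, which is consistent up to time reversal.

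**1. Introduction.** Let $(X_n)$ be a strictly stationary sequence with marginal distribution $F$. Put $u_n(\tau)=F^{\leftarrow}(1-\tau/n)$ and let $N_n^{(\tau)}$ be the number of exceedances of $u_n(\tau)$ among $X_1,\dots,X_n$. Under suitable mixing conditions, $N_n^{(\tau)}$ has a compound Poisson limit [8]. The number of clusters has mean $\theta\tau$, where $\theta$ is the extremal index, and their sizes have a distribution $\pi$. For $0<\sigma<1$, the pair $(N_n^{(\tau)},N_n^{(\sigma\tau)})$ has a limit of the same kind [13]. Its jump distribution $\pi_2^{(\sigma)}(i,j)$ is the probability that a cluster has $i$ points above the lower level, $j$ of which exceed the higher one.

Robert [15] estimates $\pi$ by counting exceedances in blocks and inverting Panjer's recursion; see [1] for later estimators. In his work the distributions $\pi_2^{(\sigma)}$ enter through the asymptotic covariances. His main example is the equation
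$$X_n=A_nX_{n-1}+B_n,\qquad EA_1^\kappa=1,\tag{1.1}$$
for which $\pi$ and $\pi_2^{(\sigma)}$ are functionals of the random walk whose steps have the law $\mu$ of $\kappa\log A_1$ [4, 13]. The same formulas apply to many other Markov chains, where the walk may be killed.

Block counts do not change when the observations within a block are permuted. The law $\mu$, on the other hand, describes the passage from one observation to the next, and it is usually estimated from ratios of consecutive values [5]. It is therefore natural to ask how much of $\mu$ survives in the counts. The direction of time is certainly lost: the backward tail chain, whose step law is the adjoint $\tilde\mu$ of [9], has the same cluster sizes.

Our main result, Theorem 4.2, says that nothing else is lost. For arbitrary step laws, discrete or continuous, killed or not, the family $(\pi_2^{(\sigma)})_{0<\sigma<1}$ determines the pair $\{\mu,\tilde\mu\}$. One level is not enough. Under a condition of exponential tails, Theorem 4.1 gives an explicit infinite-dimensional family of laws with the same $\pi$. For instance, there are infinitely many degrees of freedom with which Student innovations of an ARCH(1) process can be changed without affecting their variance, the tail index, $\theta$, $\pi$ or any coefficient of the extremogram.

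These results have a common geometric explanation. The Laplace transform of $\mu$ is convex on $(0,1)$, so its sublevel sets are intervals. For an unkilled absolutely continuous walk, one level gives the lengths of these intervals in Hilbert's projective metric. The second level gives their Euclidean lengths. Together, the two lengths locate each interval up to reflection about $1/2$, which corresponds to time reversal.

Earlier work on tail chains deals mainly with the direct problem of computing cluster characteristics from $\mu$ [4, 13, 16], in particular by Wiener–Hopf methods [7]. Several inverse problems have been studied for random walks. Kwaśnicki [10] proved the conjecture of Chaumont and Doney [2] that a walk which can move upwards is determined by the laws of the positive parts of its partial sums. Larsen [11] studies the recovery of a finitely supported walk from its return probabilities, and Pemmasani [12] the recovery of a finite Markov chain from its occupation law. These results rest on data different from ours. We have found no earlier treatment of the inverse problem for cluster sizes.

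We borrow several tools. Lemma 6.1 is a form of the time change formula for tail processes (see [14]), and Proposition 4.1 is a short consequence of it and of Sparre Andersen's theorem. The idea of Lemma 6.2, that a saddle point expansion encodes the difference of two inverse branches, appears in [11]. Following chords and comparing areas, as in Lemma 6.3, is a classical technique of geometric tomography [6].

Section 2 defines the cluster size distributions of a tail chain. Section 3 introduces the conditions needed for some of the results, with examples. The identification results are stated in Section 4 and applied to estimation in Section 5. Section 6 contains the proofs.

**2. Defining the cluster size distributions.** Let $\mathcal M$ be the set of probability measures $\mu\neq\delta_0$ on $[-\infty,\infty)$ such that $\int e^x\mu(dx)\le1$. A step equal to $-\infty$ kills the walk. The adjoint $\tilde\mu\in\mathcal M$ is defined by
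$$\int_{\mathbb R}f(x)\,\tilde\mu(dx)=\int_{\mathbb R}f(-x)e^x\,\mu(dx),$$
its remaining mass being put at $-\infty$. Let $(S_n)_{n\ge0}$ and $(S_{-n})_{n\ge0}$ be independent random walks started at $0$, with step laws $\mu$ and $\tilde\mu$. Set
$$\phi(s)=\int_{\mathbb R}e^{sx}\mu(dx),\qquad \psi(s)=\frac1{1-\phi(s)}.$$
The transform of $\tilde\mu$ is $\phi(1-s)$. The function $\phi$ is convex on $[0,1]$ and analytic for $0<\operatorname{Re}s<1$. The Cauchy–Schwarz inequality gives $\gamma:=\phi(1/2)<1$, and so $\phi<1$ on $(0,1)$. Since
$$P(S_t>-x)\le e^{x/2}\gamma^{|t|},\qquad t\in\mathbb Z,\tag{2.1}$$
the two-sided walk visits each half-line $(-x,\infty)$ finitely often.

Let $\xi$ be a standard exponential variable independent of the walk, and let $R_x=\sharp\{t\ge1:\xi+S_t>x\}$. Throughout, $h=-\log\sigma$. We define $\theta=P(R_0=0)$ and, for bounded $g$ with $g(0,0)=0$,
$$\theta\sum_{i,j}g(i,j)\,\pi_2^{(\sigma)}(i,j)=E\big[g(R_0+1,R_h+1_{\{\xi>h\}})-g(R_0,R_h)\big].\tag{2.2}$$
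Lemma 6.1 shows that $\theta>0$ and that $\pi_2^{(\sigma)}$ is a probability measure on $\{i\ge j\ge0,\ i\ge1\}$. Its first marginal $\pi$ has mean $1/\theta$.

By the lack of memory of $\xi$, (2.2) is the formula of Example 3.1 in [15] when $\mu$ is the law of $\kappa\log A_1$. We refer to [13] for general Markov chains. All results of Section 4 are statements about (2.2). We also need the extremogram [3], which is the limit of $P(X_n>u\mid X_0>u)$ in these models:
$$\chi_n=P(\xi+S_n>0)=E\min(1,e^{S_n}),\qquad n\ge1.$$

Finally, let $\rho=\inf_{(0,1)}\phi$. For $\rho<y<1$ we write
$$\{s\in(0,1):\phi(s)<y\}=(s_-(y),s_+(y)),\qquad w(y)=s_+(y)-s_-(y).$$

**3. Technical conditions.** The main theorem needs no condition on $\mu\in\mathcal M$. Some of the other results use the following ones.

CONDITION (M1). The law $\mu$ has a density $p$ on $\mathbb R$, and $\phi(0)=\phi(1)=1$.

This holds in Example 3.1 of [15]. It implies that $\phi$ attains its minimum at a point $m\in(0,1)$, that $\phi(s_\pm(y))=y$, and that the functions $s_\pm$ are analytic on $(\rho,1)$. The projective length of the interval $(s_-,s_+)$ is then
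$$\ell(y)=\log\frac{s_+(y)\,(1-s_-(y))}{s_-(y)\,(1-s_+(y))}.$$

CONDITION (M2). Condition (M1) holds, and $(1+e^x)p(x)$ is bounded and continuous.

Equivalently, both $\mu$ and $\tilde\mu$ have bounded continuous probability densities.

CONDITION (M3). Condition (M1) holds, and there are $\alpha>0$ and $\beta>1$ with the following properties.

(a) The density satisfies $p(x)\ge c_0\min(e^{\alpha x},e^{-\beta x})$ for some $c_0>0$.

(b) The function $\phi$ is finite on $(-\alpha,\beta)$ and extends meromorphically to a strip $-\alpha-\delta_0<\operatorname{Re}s<\beta+\delta_0$, with $\delta_0>0$. Its only poles there are simple poles at $-\alpha$ and $\beta$, and $\phi(s)=O(1/|s|)$ at infinity.

EXAMPLE 3.1. The squared ARCH(1) process $X_n=(\omega+\lambda X_{n-1})Z_n^2$ is of the form (1.1), with $A_n=\lambda Z_n^2$. Assume $E\log A_1<0$. Gaussian innovations satisfy (M2). For Student innovations with $d>2$ degrees of freedom and unit variance,
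$$\phi(s)=(\lambda(d-2))^{\kappa s}\,\frac{\Gamma(1/2+\kappa s)\,\Gamma(d/2-\kappa s)}{\Gamma(1/2)\,\Gamma(d/2)}.$$
The Student density and Stirling's formula show that (M2) and (M3) hold, with $\alpha=1/(2\kappa)$ and $\beta=d/(2\kappa)$.

EXAMPLE 3.2. The logistic chain of [16], with parameter $0<a<1$, has step distribution function $(1+e^{-x/a})^{a-1}$. Here $\phi(s)=\Gamma(1-a+as)\Gamma(1-as)/\Gamma(1-a)$, so that $\mu=\tilde\mu$. Conditions (M2) and (M3) hold, with $\alpha=(1-a)/a$ and $\beta=1/a$.

EXAMPLE 3.3. The two other models simulated in [15] do not satisfy (M1). The max-AR(1) process has $\mu=\delta_{\log(1-\theta)}$. The AR(1) process with uniform marginal has $\mu=r^{-1}\delta_{\log r}+(1-r^{-1})\delta_{-\infty}$. These laws are adjoint to each other when $\theta=1-1/r$.

**4. Identification of the step law.** We begin with one level. Put $\bar\pi(k)=\sum_{j>k}\pi(j)$.

PROPOSITION 4.1. *For $\mu\in\mathcal M$ and $0\le z\le1$,*
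$$\theta\sum_{k\ge0}\bar\pi(k)z^k=\exp\Big(\sum_{n\ge1}\frac{\chi_n}{n}(z^n-1)\Big).$$
*Consequently $k\bar\pi(k)=\sum_{n=1}^k\chi_n\bar\pi(k-n)$ for $k\ge1$, and $\pi$ and $(\chi_n)_{n\ge1}$ determine each other.*

This is again Panjer's recursion. One inversion takes the law of the block counts to $\pi$, as in [15], and a second takes $\pi$ to the extremogram at every lag.

PROPOSITION 4.2. *Among the laws satisfying (M1), $\pi$ determines $\rho$ and the function $\ell$. In particular, at most one of these laws has a given $\pi$ and satisfies $\mu=\tilde\mu$.*

To keep $\ell$ fixed, one must multiply the odds $s/(1-s)$ at both ends of each interval by a common factor. This suggests the following deformation. For a constant $c$ and a real polynomial $H$, put
$$v=\frac{\phi}{c+\phi},\qquad \eta_H=v^4(1-v)^2H(v),\qquad \Lambda_H(s)=\frac{s(1+\eta_H(s))}{1+s\eta_H(s)}.$$
Then
$$\frac{\Lambda_H(s)}{1-\Lambda_H(s)}=\frac{s}{1-s}\,(1+\eta_H(s)).\tag{4.1}$$

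THEOREM 4.1. *Suppose that $\mu$ satisfies (M3). There are positive constants $c$, $L$ and $\varepsilon$ with the following property. For each real polynomial $H$ with $\|H\|:=\max_{|v|\le L}|H(v)|\le\varepsilon$, there is a law $\mu_H$ satisfying (M1) whose transform obeys*
$$\phi_H(\Lambda_H(s))=\phi(s),\qquad -\alpha<s<\beta.$$
*Its density lies between $p/2$ and $3p/2$. The laws $\mu_H$ are pairwise distinct, and they all have the same $\theta$, $\pi$ and $(\chi_n)$ as $\mu$.*

In the Student case of Example 3.1, impose the single linear constraint $H(v(1/\kappa))=0$. Then $\Lambda_H$ fixes $1/\kappa$, so $EA_1=\lambda$ is preserved as well. This gives the family of unit-variance innovations announced in the Introduction. In Example 3.2, every $\mu_H$ with $H\ne0$ is irreversible, by Proposition 4.2.

We turn to two levels. The next proposition extracts two features of $\phi$ from $\pi_2^{(\sigma)}$. Define
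$$J_z(\sigma)=\theta\sum_{i,j}jz^i\,\pi_2^{(\sigma)}(i,j),\qquad M(h)=\theta\sum_{i,j}ij\,\pi_2^{(\sigma)}(i,j).$$

PROPOSITION 4.3. *Let $\mu\in\mathcal M$. For $\rho<y<1$,*
$$\lim_{\sigma\downarrow0}\frac{\log J_{1/y}(\sigma)}{\log\sigma}=w(y).\tag{4.2}$$
*For $0<s<1$,*
$$\int_0^\infty(e^{sh}+e^{(1-s)h})M(h)\,dh=\frac{\psi(s)+\psi(1-s)-1}{s(1-s)}.\tag{4.3}$$

THEOREM 4.2. *Two laws $\mu_1,\mu_2\in\mathcal M$ have the same $\pi_2^{(\sigma)}$ for all $0<\sigma<1$ if and only if $\mu_2=\mu_1$ or $\mu_2=\tilde\mu_1$.*

Formula (4.2) involves levels that are far apart, whereas [15] averages over a short window of levels. For regular laws, neighboring levels already contain the same information.

THEOREM 4.3. *Suppose that $\mu_1$ and $\mu_2$ satisfy (M2) and have the same $\pi_2^{(\sigma)}$ along a sequence $\sigma\uparrow1$. Then $\mu_2=\mu_1$ or $\mu_2=\tilde\mu_1$.*

The proof recovers $\ell$ and $w$. The numbers $s_-(y)$ and $1-s_+(y)$ are then the two roots of
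$$x^2-(1-w(y))\,x+\frac{w(y)}{e^{\ell(y)}-1}=0.\tag{4.4}$$

We do not know whether a single ratio $\sigma$ suffices. Nor do we know whether $\pi$ alone determines the Gaussian ARCH(1) step law up to reversal, since that law does not satisfy (M3).

**5. Estimation from block counts.** As in [15], split the sample into $k_n=\lfloor n/r_n\rfloor$ blocks of length $r_n$. Let $\hat N_b^{(\tau)}$ count the observations of block $b$ that exceed the order statistic $X_{k_nr_n-\lfloor k_n\tau\rfloor:k_nr_n}$. Denote by $\hat q_n^{(\sigma)}$ the empirical distribution of the pairs $(\hat N_b^{(1)},\hat N_b^{(\sigma)})$, $b\le k_n$.

Let $q_\mu^{(\sigma)}$ be the compound Poisson distribution with Lévy measure $\theta\pi_2^{(\sigma)}$ given by (2.2). Enumerate the rationals of $(0,1)$ as $(\sigma_l)$ and set
$$D(q,q')=\sum_{l\ge1}2^{-l}\,\|q^{(\sigma_l)}-q'^{(\sigma_l)}\|_1.$$
Let $\hat\mu_n$ be a measurable minimizer, to within $1/n$, of $D(\hat q_n,q_\mu)$ over $\mu\in\mathcal M$. Fix a metric for weak convergence on $[-\infty,\infty)$.

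COROLLARY 5.1. *Suppose that $(X_n)$ is strongly mixing and satisfies Condition (C1) of [15], with $\theta$ and $\pi_2^{(\sigma)}$ given by (2.2) for some $\mu\in\mathcal M$. If $r_n\to\infty$ and $r_n=o(n)$, then the distance from $\hat\mu_n$ to $\{\mu,\tilde\mu\}$ tends to $0$ in probability.*

The assumptions hold in Example 3.1 of [15]. The estimator uses only the ranks of the observations and the blocks to which they belong. It needs neither the tail index nor the order within blocks. We claim no rate of convergence.

**6. Proofs.** The letter $K$ denotes finite constants, not necessarily the same at each occurrence.

Let $Q$ be the $\sigma$-finite law of the path $Y=(x+S_t)_{t\in\mathbb Z}$ when $x$ has the measure $e^{-x}dx$ on $\mathbb R$. On $\{Y_0>0\}$ it is the law of $(\xi+S_t)$. Put $N_x=\sharp\{t\in\mathbb Z:Y_t>x\}$, and let $T$ be the last time at which $Y_t>0$. Let $\nu$ be the restriction of $Q$ to $\{T=0\}$, which has mass $\theta$.

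LEMMA 6.1. *If $G\ge0$ vanishes on $\{Y_0\le0\}$, then*
$$Q[G]=\nu\Big[\sum_{t\in\mathbb Z}G(Y_{\cdot+t})\Big].\tag{6.1}$$
*Moreover $\nu[N_0]=1$, and the image of $\nu$ under $(N_0,N_h)$ is $\theta\pi_2^{(\sigma)}$.*

PROOF. By the definition of $\tilde\mu$,
$$\iint_{\mathbb R^2}f(x,x+u)\,e^{-x}dx\,\mu(du)=\iint_{\mathbb R^2}f(x+u,x)\,e^{-x}dx\,\tilde\mu(du).$$
Thus $Y\mapsto Y_{\cdot+t}$ carries the restriction of $Q$ to $\{Y_t>-\infty\}$ onto its restriction to $\{Y_{-t}>-\infty\}$, first for $t=1$ and then by iteration. Hence $Q[G;T=t]=\nu[G(Y_{\cdot-t})]$. Summing over $t$ gives (6.1). The choice $G=1_{\{Y_0>0\}}$ gives $\nu[N_0]=1$.

Now let $G$ be the value of $g$ at the two exceedance counts over $t\ge0$, minus its value at the counts over $t\ge1$. This function is bounded and vanishes on $\{Y_0\le0\}$, so (6.1) applies to it. The left-hand side of (6.1) is the right-hand side of (2.2), and the sum over $t$ telescopes to $g(N_0,N_h)$. □

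Two further choices of $G$ yield, for $g\ge0$,
$$\theta\,i\,\pi_2^{(\sigma)}(i,j)=Q(Y_0>0,\ N_0=i,\ N_h=j),\tag{6.2}$$
$$\theta\sum_{i,j}j\,g(i)\,\pi_2^{(\sigma)}(i,j)=Q[g(N_0);\,Y_0>h].\tag{6.3}$$
Define
$$f_z(x)=Ez^{\sharp\{t\ge1:\,x+S_t>0\}},$$
and let $\tilde f_z$ be the same function for $\tilde\mu$. The two halves of the walk are independent, so (6.3) gives
$$J_z(\sigma)=z\int_h^\infty e^{-x}f_z(x)\tilde f_z(x)\,dx.\tag{6.4}$$

PROOF OF PROPOSITION 4.1. Rank the positive values of $Y$ in decreasing order, breaking ties in favor of the earlier time. Exactly one of them has $k$ predecessors if $N_0>k$, and none does otherwise. By (6.1),
$$\theta\bar\pi(k)=P(L^++L^-=k),$$
where $L^+=\sharp\{n\ge1:S_n>0\}$ and $L^-=\sharp\{n\ge1:S_{-n}\ge0\}$ are independent.

Write $L_n=\sharp\{1\le t\le n:S_t>0\}$. Sparre Andersen's theorem [17, 18] states that, for any real random walk,
$$\sum_{n\ge0}u^nEz^{L_n}=\exp\Big(\sum_{n\ge1}\frac{u^n}{n}\{z^nP(S_n>0)+P(S_n\le0)\}\Big).$$
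Applying it to $-S$ gives the version that counts nonnegative terms. Both versions extend to killed walks: replace $-\infty$ by a large negative number and pass to the limit in each coefficient.

Multiply by $1-u$ and let $u\uparrow1$, using (2.1). This gives
$$Ez^{L^+}=\exp\Big(\sum_{n\ge1}\frac{z^n-1}{n}P(S_n>0)\Big),$$
and the analogous formula for $L^-$. Since
$$P(S_n>0)+P(S_{-n}\ge0)=P(S_n>0)+E[e^{S_n};S_n\le0]=\chi_n,$$
the stated identity follows. Its logarithmic derivative is the recursion, in which $\bar\pi(0)=1$. □

For $0<a<1$, residues show that $\min(1,e^x)$ is the integral of $e^{sx}/(2\pi\mathrm i\,s(1-s))$ along $\operatorname{Re}s=a$. Therefore
$$\chi_n=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=a}\phi(s)^n\,\frac{ds}{s(1-s)}.\tag{6.5}$$

LEMMA 6.2. *Suppose either that (M1) holds and $U(s)=\log(s/(1-s))$, or that (M2) holds and $U(s)=s$. Then the numbers*
$$I_n=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=m}\phi(s)^nU'(s)\,ds,\qquad n\ge2,$$
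*determine $\rho$ and the function $U(s_+)-U(s_-)$ on $(\rho,1)$.*

PROOF. In both cases $|\phi|^2|U'|$ is integrable on the line; in the second case this follows from Plancherel's theorem. As $e^{mx}p(x)/\rho$ is a probability density, $|\phi|$ is bounded by a constant less than $\rho$ on the line outside any neighborhood of $m$.

Since $\phi''(m)>0$, there is a conformal map $\varsigma$ near $0$ with $\varsigma(0)=m$, $\varsigma'(0)>0$ and $\phi(\varsigma(u))=\rho e^{u^2}$. Write $U(\varsigma(u))=\sum_jc_ju^j$, where $c_1>0$.

For small $\delta$, replace the part of the line near $m$ by the arc $\varsigma(\mathrm i[-\delta,\delta])$ and two horizontal segments. The segments have length $O(\delta^2)$, and $|\phi|\le\rho e^{-\delta^2/2}$ on them. Up to an exponentially small error,
$$\rho^{-n}I_n=\frac1{2\pi}\int_{-\delta}^{\delta}e^{-nt^2}\sum_{j\ge1}jc_j(\mathrm it)^{j-1}dt.$$
Watson's lemma gives the asymptotic expansion
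$$\rho^{-n}I_n\sim\frac1{2\pi}\sum_{j\ge0}(-1)^j(2j+1)\,c_{2j+1}\,\Gamma(j+\tfrac12)\,n^{-j-1/2}.$$
Hence $(I_n)$ determines $\rho=\lim I_n^{1/n}$ and all the $c_{2j+1}$. For $y=\rho e^{u^2}$ with $u>0$ small,
$$U(s_+(y))-U(s_-(y))=2\sum_{j\ge0}c_{2j+1}u^{2j+1}.$$
The left-hand side is analytic on $(\rho,1)$, so it is determined there. □

PROOF OF PROPOSITION 4.2. Combine Proposition 4.1, (6.5) and Lemma 6.2. If $\mu=\tilde\mu$, then $s_+=1-s_-$ and $\ell=2\log((1-s_-)/s_-)$. Thus $s_-$ is known, and so is its inverse $\phi$ on $(0,1/2)$. □

PROOF OF THEOREM 4.1. (i) *Choice of the constants.* Let $\Sigma_j$ be the strip $-\alpha-j\delta\le\operatorname{Re}s\le\beta+j\delta$. On $\Sigma_0$,
$$\phi(s)=\frac{r_+}{\beta-s}+\frac{r_-}{s+\alpha}+O(1),$$
with $r_\pm>0$. The two fractions have nonnegative real parts there. So we can choose $c\ge2$ such that $\phi\neq-c$ on $\Sigma_0$.

Because $\phi$ vanishes at infinity, the equation $\phi=-c$ has finitely many solutions in any closed substrip of the strip in (M3). For small $\delta>0$, the function $v$ is therefore holomorphic and $O(1/(1+|s|))$ on $\Sigma_3$. Choose $L\ge1$ with $|v|\le L$ on $\Sigma_3$.

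Below, $K$ does not depend on $H$, the number $\varepsilon$ is taken small, and we write $\eta=\eta_H$ and $\Lambda=\Lambda_H$. On $\Sigma_3$ we have $|\eta(s)|\le K\varepsilon(1+|s|)^{-4}$. Also, $\eta$ vanishes at least to second order at $-\alpha$ and $\beta$, since $1-v=c/(c+\phi)$.

(ii) *Construction of $\phi_H$.* Put
$$g(s)=\Lambda(s)-s=\frac{s(1-s)\eta(s)}{1+s\eta(s)}.$$
Then $|g(s)|\le K\varepsilon(1+|s|)^{-2}$ on $\Sigma_3$. For small $\varepsilon$, Cauchy's estimate gives $|g|\le\min(\delta/2,1/4)$ and $|g'|\le1/2$ on $\Sigma_2$. Hence $\Lambda$ is injective on $\Sigma_2$. For $u\in\Sigma_1$, the map $s\mapsto u-g(s)$ is a contraction of $\Sigma_2$. Its fixed point $\Lambda^{-1}(u)$ is holomorphic in $u$, real for real $u$, and satisfies
$$|\Lambda^{-1}(u)-u|\le K\varepsilon(1+|u|)^{-2}.$$

Define $\phi_H=\phi\circ\Lambda^{-1}$ and $\Delta=\phi_H-\phi$ on $\Sigma_1$. At either pole, $\Lambda^{-1}(u)-u$ vanishes at least to second order. So $\phi_H$ and $\phi$ have the same poles and principal parts, and $\Delta$ is holomorphic. The derivative $\phi'$ is bounded at the points of $\Sigma_2$ whose distance from the poles is at least $\delta/2$. Therefore
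$$|\Delta(u)|\le K\varepsilon(1+|u|)^{-2}$$
at all points of $\Sigma_1$ whose distance from the poles is at least $\delta$. This includes the boundary of $\Sigma_1$.

(iii) *Positivity.* Let
$$p_\Delta(x)=\frac1{2\pi\mathrm i}\int e^{-ux}\Delta(u)\,du,$$
where the integral is taken over any vertical line of $\Sigma_1$. This function is real and has Laplace transform $\Delta$. Using the two boundary lines and (M3)(a), we get
$$|p_\Delta(x)|\le K\varepsilon\min(e^{(\alpha+\delta)x},e^{-(\beta+\delta)x})\le p(x)/2.$$
So $p+p_\Delta$ is positive and has transform $\phi_H$. Since $\Lambda$ fixes $0$ and $1$, we have $\phi_H(0)=\phi_H(1)=1$. Thus $p+p_\Delta$ is the density of a law $\mu_H$ satisfying (M1).

(iv) *Invariance of $\pi$.* Apply (6.5) to $\mu_H$. Move the contour to $\Lambda(1/2+\mathrm i\mathbb R)$, which lies in $1/4\le\operatorname{Re}u\le3/4$, and substitute $u=\Lambda(s)$. By (4.1),
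$$\chi_n(\mu_H)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1/2}\phi(s)^n\Big(\frac1{s(1-s)}+\frac{\eta'(s)}{1+\eta(s)}\Big)ds.$$
We can write $\eta=G\circ\phi$, where $G$ is holomorphic on the unit disc and $|G|\le4\varepsilon<1$ there, because $c\ge2$. Let $V_n$ be a primitive of $y^nG'(y)/(1+G(y))$ on the disc.

On the contour $|\phi|\le\gamma<1$, and the second term of the integrand is the derivative of $V_n\circ\phi$. Its integral vanishes, since $\phi$ tends to $0$ at both ends. Thus $\chi_n(\mu_H)=\chi_n(\mu)$ for every $n$, and Proposition 4.1 gives the equality of $\pi$ and $\theta$.

(v) *Distinctness.* Suppose that $\mu_H=\mu_{H^*}$. Their common transform is strictly decreasing near $0$, so $\Lambda_H=\Lambda_{H^*}$ near $0$. By (4.1), $H$ and $H^*$ agree on an interval around $v(0)=1/(c+1)$. Hence $H=H^*$. □

PROOF OF PROPOSITION 4.3. Put $z=1/y>1$ and $s_\pm=s_\pm(y)$, and let $x\ge0$. The number of visits to a half-line is at most the time of the last visit. Hence, for $s_-<s<s_+$,
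$$f_z(x)\le1+\sum_{n\ge1}z^nP(x+S_n>0)\le\frac{e^{sx}}{1-z\phi(s)}.$$

We next show that $f_z(x)\ge z^{-1}e^{s_-x}$. This is clear if $s_-=0$. Otherwise $z\phi(s_-)=1$ and $\phi'(s_-)<0$, so $ze^{s_-u}\mu(du)$ is a probability measure with negative mean. The time $\zeta=\inf\{t\ge1:x+S_t\le0\}$ is almost surely finite for the walk with this step law. Changing the measure back gives
$$1=E[z^\zeta e^{s_-S_\zeta}]\le e^{-s_-x}Ez^\zeta\le z\,e^{-s_-x}f_z(x).$$

The interval associated with $\tilde\mu$ is $(1-s_+,1-s_-)$. Consequently, for each small $\epsilon>0$,
$$z^{-2}e^{(1-w(y))x}\le f_z(x)\tilde f_z(x)\le K_\epsilon\,e^{(1-w(y)+\epsilon)x}.$$
Inserting these bounds in (6.4) proves (4.2).

By (6.3),
$$M(h)=\sum_{t\in\mathbb Z}Q(Y_0>h,Y_t>0)=\sum_{t\in\mathbb Z}E\min(e^{-h},e^{S_t}).$$
Use the last expression to define $M$ on all of $\mathbb R$. Adjointness gives $E\min(e^h,e^{S_t})=e^hE\min(e^{-h},e^{S_{-t}})$, so $M(-h)=e^hM(h)$. The left-hand side of (4.3) is therefore $\int_{\mathbb R}e^{(1-s)h}M(h)\,dh$. Finally,
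$$\int_{\mathbb R}e^{(1-s)h}\min(e^{-h},e^x)\,dh=\frac{e^{sx}}{s(1-s)},\qquad \sum_{t\in\mathbb Z}Ee^{sS_t}=\psi(s)+\psi(1-s)-1.$$
This proves (4.3). □

The next lemma is the heart of Theorem 4.2. Note that if $\phi$ is not constant, then $\phi''>0$ and hence $\psi''>0$ on $(0,1)$.

LEMMA 6.3. *Let $\mu_1,\mu_2\in\mathcal M$ have nonconstant transforms. Assume that:*

(a) *$\psi_1(s)+\psi_1(1-s)=\psi_2(s)+\psi_2(1-s)$ for $0<s<1$;*

(b) *for every $u$, the intervals $\{s\in(0,1):\psi_i(s)<u\}$, $i=1,2$, have the same length $W(u)$.*

*Then $\psi_2=\psi_1$ or $\psi_2=\psi_1(1-\cdot)$.*

PROOF. By (a), both functions take the same value $u_0$ at $1/2$.

*Case 1: $W(u_0)=0$.* Both functions attain their minimum at $1/2$. Write $\psi_i(1/2+x)=e(x)+o_i(x)$, with $e$ even and $o_i$ odd. If the conclusion fails, the analytic function $o_1^2-o_2^2$ is not identically zero. We may then assume that $|o_1|>|o_2|$ on $(0,\delta)$ for some $\delta<1/2$.

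Choose $u>u_0$ smaller than all four values $\psi_i(1/2\pm\delta)$. The identity $(a-b)_++(a+b)_+=a+\max(|a|,|b|)$ gives
$$\int_0^1(u-\psi_i(s))_+\,ds=\int_0^\delta\{u-e(x)+\max(|u-e(x)|,|o_i(x)|)\}\,dx.$$
By (b), the left-hand side does not depend on $i$. The integrand on the right is at least as large for $i=1$ as for $i=2$. It is strictly larger near a point of $(0,\delta)$ at which $e=u$, and such a point exists since $e(0)<u<e(\delta)$. This is a contradiction.

*Case 2: $W(u_0)>0$.* Reflecting either function preserves (a) and (b). We may therefore assume that
$$\{\psi_i<u_0\}=(1/2,\,1/2+W(u_0)),\qquad i=1,2.$$
Both functions are then strictly decreasing on $(0,1/2]$. We shall prove that $\psi_1=\psi_2$. By analyticity, it is enough to prove this on some interval.

Start from $t_0=1/2$. Suppose that $t_k\in(0,1/2]$ and $\psi_1(t_k)=\psi_2(t_k)=u_k$. Both sets $\{\psi_i<u_k\}$ then equal $(t_k,t_k+W(u_k))$.

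If $t_k+W(u_k)=1$, take $t<t_k$ and $u=\psi_1(t)$. Then $\{\psi_1<u\}=(t,1)$. The interval $\{\psi_2<u\}$ has the same length and the same right endpoint. Hence $\psi_2(t)=u$, and the functions agree on $(0,t_k)$.

Otherwise, put $t_{k+1}=1-t_k-W(u_k)>0$. Both functions equal $u_k$ at $1-t_{k+1}$, so by (a) they agree at $t_{k+1}$. We have $t_1<t_0$. Moreover, $t_k<t_{k-1}$ implies $u_k>u_{k-1}$ and thus $t_{k+1}<t_k$.

It remains to consider an infinite strictly decreasing sequence $(t_k)$. Let
$$a_k=\int_{t_{k+1}}^{t_k}|\psi_1(s)-\psi_2(s)|\,ds.$$
We show first that $a_k$ is constant, and then that it tends to $0$.

Let $k\ge1$. By (a), $a_k$ is also the area between the two graphs over $[1-t_k,1-t_{k+1}]$, where both functions increase from $u_{k-1}$ to $u_k$. Over $[t_k,t_{k-1}]$, both decrease from $u_k$ to $u_{k-1}$. By (b), at each height in $(u_{k-1},u_k)$, the horizontal distance between the increasing branches equals that between the decreasing branches. Integrating over the height gives $a_k=a_{k-1}$.

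The same description shows that $|\psi_1-\psi_2|\le u_k$ on $[t_{k+1},t_k]$. If $(u_k)$ is bounded, then $a_k\le u_k(t_k-t_{k+1})\to0$.

If $(u_k)$ is unbounded, then $t_k\to0$ and $\phi_1(0)=\phi_2(0)=1$. By convexity of $\phi_i$, the function $s\psi_i(s)=s/(1-\phi_i(s))$ is nondecreasing. Its limit at $0$ is $b=\lim t_ku_k<\infty$ for both values of $i$. Put $\epsilon_k=t_ku_k-b$, which tends to $0$. For $s\le t_k$, both numbers $s\psi_i(s)$ lie in $[b,b+\epsilon_k]$, so $|\psi_1(s)-\psi_2(s)|\le\epsilon_k/s$. Therefore
$$a_k\le\int_0^{t_k}\min(\epsilon_k/s,\,u_k)\,ds=\int_0^1\min(\epsilon_k/x,\,b+\epsilon_k)\,dx\to0.$$
In either situation $a_0=0$, so the functions agree on $[t_1,t_0]$. □

PROOF OF THEOREM 4.2. Reversing time turns the measure $Q$ of $\mu$ into that of $\tilde\mu$, and leaves $Y_0$, $N_0$ and $N_h$ unchanged. By (6.2), the two laws have the same $\pi_2^{(\sigma)}$.

Conversely, suppose that $\mu_1$ and $\mu_2$ have the same two-level distributions. They have the same $\pi$, and hence the same $\theta$. Formula (4.3) gives (a) of Lemma 6.3. If one transform is constant, (a) and strict convexity force the other to be the same constant, and $\mu_1=\mu_2$.

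Otherwise, (4.2) shows that $w_1=w_2$ on $(\max(\rho_1,\rho_2),1)$. Each $w_i$ is positive and nondecreasing on $(\rho_i,1)$ and tends to $0$ at $\rho_i$. Hence $\rho_1=\rho_2$, and (b) holds. Lemma 6.3 and the uniqueness of Laplace transforms complete the proof. □

LEMMA 6.4. *Suppose that (M2) holds, and let $p_n$ be the density of $S_n$. For $0<z<1$, as $x\downarrow0$,*
$$f_z(x)=f_z(0)\{1-B(z)x+o(x)\},\qquad B(z)=\sum_{n\ge1}\frac{1-z^n}{n}\,p_n(0).$$

PROOF. The densities $p_n$ are bounded and continuous. Since $e^{x/2}p_n(x)\le K\gamma^n$, we have $p_n\le K\gamma^n$ on $[-1,1]$. The function $f_z$ is continuous, because no $S_t$ with $t\ge1$ has an atom.

For $0<x<1$, let $V=\sharp\{t\ge1:-x<S_t\le0\}$. Then $f_z(0)-f_z(x)=E[z^{L^+}(1-z^V)]$. We have $|1-z^V-(1-z)V|\le\binom V2$, and $E\binom V2=O(x^2)$ by the bound on $p_n$. The Markov property gives
$$f_z(0)-f_z(x)=(1-z)\sum_{n\ge1}E[z^{L_n}f_z(S_n);\,-x<S_n\le0]+O(x^2).\tag{6.6}$$

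Fix $n$. Let $\Omega_x$ be the event that $-x<S_n\le0$ and that every sum of between $1$ and $n-1$ cyclically consecutive steps has modulus greater than $x$. Such a sum and its complement are independent and have bounded densities. So $\Omega_x$ differs from $\{-x<S_n\le0\}$ by an event of probability $O(x^2)$.

The event $\Omega_x$ is invariant under cyclic shifts of the first $n$ steps. On it, the value of $L_n$ for the shift by $i$ is
$$\sharp\{0\le j<n:S_j>S_i\},$$
because adding $S_n$ does not change the sign of $S_j-S_i$ for $j\neq i$. As $i$ ranges over $0,\dots,n-1$, this count takes each of the values $0,\dots,n-1$ once. It follows that
$$x^{-1}E[z^{L_n}f_z(S_n);\,-x<S_n\le0]\to f_z(0)\,p_n(0)\,\frac{1-z^n}{n(1-z)}.$$
These terms are dominated by $K\gamma^n$, so we may pass to the limit in (6.6). □

PROOF OF THEOREM 4.3. The density of $S_{-n}$ is $e^{-x}p_n(-x)$, which equals $p_n(0)$ at $0$. So Lemma 6.4 applies to $\tilde f_z$ with the same $B(z)$. By (6.4), as $\sigma\uparrow1$,
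$$J_z(\sigma)=J_z(1)-zf_z(0)\tilde f_z(0)\{(1-\sigma)-B(z)(1-\sigma)^2+o((1-\sigma)^2)\},$$
where $J_z(1)$ is defined by (6.4) with $h=0$. The coefficients of this expansion are determined by the values along any sequence $\sigma\uparrow1$. The two laws thus have the same function $B$, and hence the same numbers $p_n(0)$.

By Fourier inversion,
$$p_n(0)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=m}\phi(s)^n\,ds,\qquad n\ge2.$$
Lemma 6.2 shows that the laws have the same $\rho$ and $w$. They have the same $\ell$ by Proposition 4.2.

Put $x_1=s_-$ and $x_2=1-s_+$. Then $x_1+x_2=1-w$ and
$$e^\ell=\frac{(1-x_1)(1-x_2)}{x_1x_2}=1+\frac{w}{x_1x_2},$$
which proves (4.4). At each $y$, the value $s_-(y)$ for $\mu_2$ therefore equals either $s_-(y)$ or $1-s_+(y)$ for $\mu_1$. By analyticity, one of the two alternatives holds for all $y$. Hence $\phi_2$ coincides on an interval with $\phi_1$ or with $\phi_1(1-\cdot)$. □

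PROOF OF COROLLARY 5.1. We first show that $D(\hat q_n,q_\mu)\to0$ in probability. Let $N_b^{(\tau)}$ be the count in block $b$ above the true level $u_{r_n}(\tau)$, and let $\bar N^{(\tau)}$ be its average over the blocks. We use two facts from [15], valid under its Condition (C1). The pair $(N_1^{(1)},N_1^{(\sigma)})$ converges in law to $q_\mu^{(\sigma)}$ (Section 3 there), and $\bar N^{(\tau)}\to\tau$ in probability (Lemma 6.4 there).

The proportion of blocks with $(N_b^{(1)},N_b^{(\sigma)})=(i,j)$ has variance at most $3/k_n$ plus the strong mixing coefficient at lag $r_n$. It therefore tends to $q_\mu^{(\sigma)}(i,j)$ in probability.

For $0<\epsilon<\tau$, the estimated threshold lies between $u_{r_n}(\tau+\epsilon)$ and $u_{r_n}(\tau-\epsilon)$ with probability tending to one. On that event, the proportion of blocks with $\hat N_b^{(\tau)}\ne N_b^{(\tau)}$ is at most $\bar N^{(\tau+\epsilon)}-\bar N^{(\tau-\epsilon)}$, which tends to $2\epsilon$. Letting $\epsilon\downarrow0$ and using Scheffé's lemma proves the claim. By the triangle inequality, $D(q_{\hat\mu_n},q_\mu)\to0$ in probability.

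The set $\mathcal M\cup\{\delta_0\}$ is weakly compact, by Markov's inequality and Fatou's lemma. Let $q_{\delta_0}^{(\sigma)}$ be the point mass at $(0,0)$. We check that $\mu'\mapsto q_{\mu'}$ is continuous for $D$ on this compact set.

At $\delta_0$, continuity follows from $\theta\le P(\xi+S_1\le0)\to0$. Elsewhere, $\phi(1/2)$ is continuous by uniform integrability and is less than $1$. By (2.1), the counts in (2.2) can then be truncated at a finite time with a locally uniformly small error. The truncated expressions are continuous in $\mu'$, because $\xi+S_t$ has no atom in $\mathbb R$.

The distribution $q_{\mu'}^{(\sigma)}$ determines its Lévy measure, and (2.2) is continuous in $\sigma$. So Theorem 4.2 shows that $D(q_{\mu'},q_\mu)=0$ only for $\mu'\in\{\mu,\tilde\mu\}$. By compactness, $D(q_{\mu'},q_\mu)$ is bounded away from $0$ outside every neighborhood of this pair. The result follows. □
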